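# Weight-Independent Convergence Results for a Cimmino Cutting Plane Algorithm on Polyhedra with Integer Normals and Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many Cimmino sweeps are needed to come within distance $\varepsilon$ of a weighted least squares solution of a possibly inconsistent feasibility problem in $\mathbb R^n$, given a cube of half-width $R\ge\varepsilon$ that contains one. A sweep returns only the averaged projection and the weighted sum of squared distances. For linear inequalities with an integer matrix whose subdeterminants are bounded by $\Delta$, we show that $O(n\log(2n\Delta R/\varepsilon))$ sweeps suffice, whatever the number of inequalities, their weights and their real right hand sides. Uniformly convex sets with a common modulus may be added, and then the modulus enters the logarithm. For integer coefficients bounded by $U$ and $R=1$, the optimal deterministic count is $\Theta(n^2\log U+n\log(1/\varepsilon))$, provided $n\ge3$, $\varepsilon\le1/2$ and $U\ge\max\{n^4,n^2\ln(1/\varepsilon)\}$. These counts assume exact sweeps and ignore the work between them. A variant with polynomially many sweeps also makes that work polynomial.

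**Subject Classifications.** AMS: 65K05, 90C25, 90C60, 52C07.

## 1. Introduction

Methods descended from Cimmino's [4] replace a point by a weighted mean of its projections on a family of convex sets. If the sets have no common point, the iterates still converge to a minimizer of the weighted sum of squared distances, when there is one (see [12], [5] and the review [2]). When most constraints are satisfied, however, the mean hardly moves. Censor and Elfving [1] therefore averaged over the violated inequalities only. Iusem and De Pierro [12] proved that, for general convex sets, this accelerated iteration converges globally in the consistent case and locally otherwise. They wanted a parallel method that tolerates inconsistency and is not held back by a large number of constraints.

This aim suggests a precise question. Can a least squares solution be located, to a prescribed distance, with a number of sweeps that depends neither on the number $m$ of sets nor on their weights? The accelerated iteration has no such bound, even for two half-planes (Sect. 2). The usual linear rates for projection methods rest on regularity constants (see e.g. [17]). These can degenerate with the smallest weight, which is at most $1/m$. Cutting plane methods [15, 19, 18] reduce the error in the objective at a rate depending only on the dimension, but passing from values to distances brings the same constants back. For general nonexpansive maps, no finite number of evaluations is enough to locate a fixed point [23].

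In this paper we prove the following, for exact sweeps and with $R,\varepsilon,\Delta$ as in the Summary.

i) For half-spaces with integer normals, $O(n\log(2n\Delta R/\varepsilon))$ sweeps suffice. A bound of the same form holds when they are mixed with uniformly convex sets having a common modulus (Theorem 2). For half-spaces and balls of bounded radius, a version without parameters converges globally, with a linear ratio depending only on $n$ (Corollary 2).

ii) For half-spaces with coefficients bounded by $U$, the resulting count is optimal up to a constant factor among deterministic algorithms, in the range stated in the Summary (Corollary 3). This remains true if Hessians are supplied. Without a restriction on the normals there is no finite bound.

iii) Independence of $m$ and of the weights persists for arbitrary intersections of cylinders whose axes are cut out by bounded integer vectors and whose bases have a common modulus of convexity. This class includes polyhedra with bounded integer normals. For curved cylinders our bound is exponential in $n$, and this is unavoidable for deterministic algorithms (Theorem 5).

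The algorithm joins the center of gravity method of Levin [15] and Newman [19] to a reduction of dimension governed by a lattice. Such reductions go back to Grötschel, Lovász and Schrijver [8]. The closest work is that of Jiang [13], who minimizes a convex function with $O(n\log(nR))$ oracle calls when the extreme points of its set of minimizers are integral. We take from him the comparison of volumes with lattice determinants. Our minimizers are arbitrary real points, so that no fixed lattice contains them. The new idea is to apply the lattice to the chords of the localization set, and to let the best point found so far decide which translate of the lattice is kept.

Our proximity argument adapts those of [6, 11, 16] and extends them to curved sets. For explicitly given separable convex programs, Hochbaum and Shanthikumar [11] approximate a solution in distance with work polynomial in $\Delta$ and the size of the system, and Chubanov [3] gives a polynomial descent method. Cui, Li and Miao [7] solve the separable quadratic case exactly, with an operation count depending only on the constraint matrix. These algorithms need the individual terms and their work grows with $m$. Ours sees only sums.

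## 2. The Algorithm

Let $C_1,\dots,C_m\subset\mathbb R^n$ be nonempty, closed and convex, with Euclidean projections $P_i$ and positive weights $\lambda_i$ of sum 1. Put

$$Px=\sum_{i=1}^m\lambda_iP_ix,\qquad f(x)=\sum_{i=1}^m\lambda_i\|P_ix-x\|^2. \tag{1}$$

The function $f$ is convex and $\nabla f(x)=2(x-Px)$. Its set of minimizers $F$ is therefore the set of fixed points of $P$. The accelerated operator of [1, 12] is

$$\bar Px=x+\mu(x)(Px-x). \tag{2}$$

Here $\mu(x)$ is the reciprocal of the total weight of the sets that miss $x$, if there are at least two such sets, and $\mu(x)=1$ otherwise. A *sweep* at $x$ returns $\bar Px$ and $f(x)$, both of which come from one parallel round of projections. We shall use only that $\gamma(x)=x-\bar Px$ is a positive multiple of a subgradient of $f$ at $x$.

Iterating (2) can be arbitrarily slow. Take $C_1=\{x_2\le0\}$ and $C_2=\{x_1\le x_2\}$ in the plane. In the region $0<x_2<x_1$ both constraints are violated, so $\bar P=P$. This region is invariant and $(Px)_1\ge(1-\lambda_2/2)x_1$ there, while $F\subset\{x_1\le0\}$. With equal weights, $m-1$ copies of $C_1$ have the same effect as $\lambda_2=1/m$.

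Fix a point $x^0$ and numbers $0<\delta\le R$. Let

$$Q=\{x:\|x-x^0\|_\infty\le R\},\qquad \Lambda=\delta\mathbb Z^n,$$

and for a nonempty compact convex set $K$ define

$$V(K)=\operatorname{span}\big((K-K)\cap\Lambda\big). \tag{3}$$

The algorithm keeps such a set $K$ and a record point $y\in K$. It starts with $K=Q$ and $y=x^0$.

*Step 1.* As long as $\dim V(K)<\dim K$, replace $K$ by $K\cap(y+V(K))$. If now $K=\{y\}$, stop.

*Step 2.* Make a sweep at the centroid $x$ of $K$, taken in the affine hull of $K$. If $f(x)\le f(y)$, replace $y$ by $x$.

*Step 3.* If $\gamma(x)$ is orthogonal to $K-K$, stop. Otherwise replace $K$ by $\{u\in K:\langle\gamma(x),u-x\rangle\le0\}$ and return to Step 1.

The output is $y$. The first centroid is $x^0$, so $f(y)$ is known whenever it is needed.

We now describe the admissible sets. Let $\mathcal A$ be a finite set of nonzero integer vectors that contains the coordinate vectors. Let $\Delta$ bound the absolute values of all square subdeterminants of the matrix with rows $\mathcal A$, and put

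$$\kappa=2n^{3/2}\Delta. \tag{4}$$

Adjoining the coordinate vectors to a nonzero integer matrix does not increase its largest subdeterminant. If all entries are bounded by $U$, Hadamard's inequality allows $\Delta=(\sqrt n\,U)^n$.

A *modulus* is a nondecreasing function $\omega$ with $\omega(0)=0$ and $0<\omega(\tau)\le\tau/2$ for $\tau>0$. Fix one. We call a closed convex set $Z$ a *cylinder* if, for the orthogonal projector $\Pi$ on the span of some subset of $\mathcal A$,

$$p,p'\in Z,\quad \|\Pi h\|\le\omega(\|\Pi(p'-p)\|)\quad\Longrightarrow\quad \tfrac12(p+p')+h\in Z. \tag{5}$$

Taking $p=p'$ shows that $Z+\ker\Pi=Z$. Cylinders with $\Pi$ the identity are the *uniformly convex* sets with common modulus $\omega$, as in [10]. Intersections of balls of radius at most $\rho$ are examples, for

$$\omega_\rho(\tau)=\min\{\tau/2,\ \tau^2/(8\rho)\}. \tag{6}$$

A *slab* is a nonempty set $\{x:b'\le\langle a,x\rangle\le b''\}$ with $a\in\mathcal A$ and $-\infty\le b'\le b''\le\infty$. Slabs include half-spaces and hyperplanes, and they are cylinders for every modulus. We consider two hypotheses.

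**(H1)** Each $C_i$ is a slab or a uniformly convex set.

**(H2)** Each $C_i$ is an intersection of cylinders.

Neither restricts the positions of the sets. The algorithm does not need to know $\mathcal A$.

## 3. Auxiliary Results

The weights will disappear from our estimates because the inequality

$$\varphi(y+s)+\varphi(y+t)\le\varphi(y)+\varphi(y+s+t) \tag{7}$$

is preserved under nonnegative combinations of functions $\varphi$. The first three propositions give ways to split a vector as $s+t$ so that (7) holds for all the squared distances at once. The first two are standard [6, 16]. The fourth controls volumes in Step 1.

For $u\in\mathbb R^n$, let $\mathcal K(u)$ be the convex cone of all $v$ such that, for each $a\in\mathcal A$, the number $\langle a,v\rangle$ is zero or has the sign of $\langle a,u\rangle$.

**Proposition 1.** *Every $u\ne0$ is a sum of at most $n$ terms $\alpha_lg_l$, with $\alpha_l>0$, $g_l\in\mathcal K(u)\cap\mathbb Z^n$ and $\|g_l\|\le\kappa/(2n)$.*

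*Proof.* The cone $\mathcal K(u)$ is polyhedral, contains $u$ and lies in an orthant. By Carathéodory's theorem, $u$ is a positive combination of at most $n$ of its extreme rays. Each extreme ray is orthogonal to $n-1$ independent members of $\mathcal A$. By Cramer's rule it is generated by an integer vector with entries bounded by $\Delta$, hence of norm at most $\sqrt n\,\Delta=\kappa/(2n)$. □

**Proposition 2.** *Let $\varphi(x)=\phi(\langle a,x\rangle)$, with $a\in\mathcal A$ and $\phi:\mathbb R\to\mathbb R$ convex. Then (7) holds for all $y$ and all $s,t\in\mathcal K(u)$. This applies in particular to the squared distance to a slab.*

*Proof.* The numbers $\langle a,s\rangle$ and $\langle a,t\rangle$ do not have opposite signs. So $\langle a,y+s\rangle$ and $\langle a,y+t\rangle$ are convex combinations of $\langle a,y\rangle$ and $\langle a,y+s+t\rangle$ with interchanged coefficients. Add the two convexity inequalities. □

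**Proposition 3.** *Let $C$ be a nonempty intersection of cylinders and let $\eta>0$. Let $s=u/2-h$ and $t=u/2+h$, where $\|h\|\le\eta$. Suppose that the projector of each of the cylinders satisfies*

$$\Pi s=0\qquad\text{or}\qquad\omega(\|\Pi u\|/2)\ge2\eta. \tag{8}$$

*Then (7) holds for $\varphi=\operatorname{dist}(\cdot,C)^2$ and every $y$.*

*Proof.* Put $z=y+u$. Let $p,p'$ be the projections of $y,z$ on $C$, and let $r=y-p$ and $r'=z-p'$.

Suppose first that $\|r'-r\|\ge2\eta$. Since $(p+p')/2\in C$, the left side of (7) is at most

$$\Big\|\frac{r+r'}2-h\Big\|^2+\Big\|\frac{r+r'}2+h\Big\|^2=\|r\|^2+\|r'\|^2-\tfrac12\|r'-r\|^2+2\|h\|^2\le\|r\|^2+\|r'\|^2.$$

This proves (7) in the first case.

Suppose now that $\|r'-r\|<2\eta$. We claim that $p+s$ and $p'-s$ belong to each of the cylinders. If $\Pi s=0$ this is clear. Otherwise (8) gives $2\eta\le\|\Pi u\|/4$, and hence

$$\|\Pi(p'-p)\|\ge\|\Pi u\|-2\eta\ge\|\Pi u\|/2.$$

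The two points are $(p+p')/2\pm h'$, where $h'=(r'-r)/2-h$. Since $\|h'\|\le2\eta\le\omega(\|\Pi(p'-p)\|)$, the claim follows from (5). Thus $\operatorname{dist}(y+s,C)\le\|r\|$ and $\operatorname{dist}(z-s,C)\le\|r'\|$. As $z-s=y+t$, we get (7). □

Call a nonempty compact convex set $K$ *full* if $\dim V(K)=\dim K$. In that case $V(K)$ is the direction space of $K$, and we define

$$\Phi(K)=\frac{\operatorname{vol}K}{\det(\Lambda\cap V(K))}. \tag{9}$$

Volume and lattice determinant are taken in dimension $\dim K$. A point is full and has $\Phi=1$.

**Proposition 4.** *If $K'\subset K$ are full and $k=\dim K-\dim K'\ge1$, then $\Phi(K')\le(en)^k\,\Phi(K)$.*

*Proof.* Write $d=\dim K$, $V=V(K)$ and $V'=V(K')$. Translate the sets so that $K\subset V$. Let $\pi$ project $V$ orthogonally on the complement of $V'$ in $V$. The inequality of Rogers and Shephard [21] states that the product of the $k$-volume of $\pi K$ and the $(d-k)$-volume of any section of $K$ parallel to $V'$ is at most $\binom dk\operatorname{vol}K$. The set $K'$ lies in such a section, so

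$$\operatorname{vol}K'\cdot\operatorname{vol}\pi K\le\binom dk\operatorname{vol}K. \tag{10}$$

Since $V'$ is spanned by lattice vectors, $\pi(\Lambda\cap V)$ is a lattice of rank $k$, with determinant $\det(\Lambda\cap V)/\det(\Lambda\cap V')$. Since $K$ is full, $\pi K$ contains translates of $k$ segments $[0,w_j]$, where the $w_j$ are independent vectors of this lattice. By convexity it contains the Minkowski average of these translates, which is a parallelotope with edges $w_j/k$. Therefore

$$\operatorname{vol}\pi K\ge k^{-k}\,\frac{\det(\Lambda\cap V)}{\det(\Lambda\cap V')}.$$

Insert this in (10) and use $\binom dk k^k\le(en)^k$. □

## 4. Convergence Results

Call $y\in Q$ a *grid minimizer* if

$$f(y)\le f(u)\qquad\text{for all }u\in Q\cap(y+\Lambda). \tag{11}$$

We show first that the algorithm finds a grid minimizer of any convex function. We then show that, under (H1) or (H2), grid minimizers are close to $F$.

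In Lemma 1 and Theorems 1 and 3, $f:\mathbb R^n\to\mathbb R$ is an arbitrary convex function, and a sweep returns $f(x)$ and a positive multiple $\gamma(x)$ of a subgradient. Put $L(y)=\{u\in Q:f(u)\le f(y)\}$.

Step 1 may discard every minimizer of $f$. What the algorithm preserves is the following weaker property.

**Lemma 1.** *Throughout the algorithm $y\in K\subset Q$, and*

$$u\in K\cap L(y),\quad u'\in L(y),\quad u'-u\in\Lambda\quad\Longrightarrow\quad u'\in K. \tag{12}$$

*Proof.* The statement is true for $K=Q$. A change of record keeps $y$ in $K$ and does not enlarge $L(y)$. In Step 3 we have $f(y)\le f(x)$, so the subgradient inequality gives $\langle\gamma(x),u-x\rangle\le0$ on $L(y)$. The cut therefore leaves $K\cap L(y)$ unchanged.

Finally, consider a replacement in Step 1. If $u,u'$ are as in (12) and $u\in y+V(K)$, then $u'\in K$. So $u'-u\in V(K)$ by (3), and $u'\in y+V(K)$. □

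**Theorem 1.** *For every convex $f$ and $0<\delta\le R$, the algorithm stops after at most*

$$2.2\,n\ln(9nR/\delta) \tag{13}$$

*sweeps, and its output is a grid minimizer.*

*Proof.* Suppose that at least $N$ sweeps are made, and let $K_1\supset\dots\supset K_N$ be the sets at whose centroids the first $N$ are made. These sets are full and of positive dimension, and $\Phi(K_1)=(2R/\delta)^n$. Let $K_{N+1}$ consist of one point of $K_N$.

If $\dim K_{j+1}=\dim K_j$, then $K_{j+1}$ is the part of $K_j$ on one side of a hyperplane through its centroid. By Grünbaum's theorem [9], each side has at least the fraction $1/e$ of the volume. Hence $\Phi(K_{j+1})\le(1-1/e)\Phi(K_j)$.

For at most $n$ values of $j$ the dimension drops, and the drops add up to $n$. Proposition 4 now gives

$$1=\Phi(K_{N+1})\le(1-1/e)^{N-n}(en)^n(2R/\delta)^n.$$

Thus $N\le n+2.2\,n\ln(2enR/\delta)$, which is at most (13).

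Under either stopping rule, $y$ minimizes $f$ on $K$. By (12) with $u=y$, a point of $Q\cap(y+\Lambda)$ with a smaller value would belong to $K$. Hence (11) holds. □

We return to the function (1). For $\varepsilon>0$ define a strictly decreasing sequence by

$$\tau_0=\varepsilon/\kappa,\qquad\tau_{j+1}=\omega(\tau_j/\kappa)/\kappa. \tag{14}$$

**Lemma 2.** *Assume $F\cap Q\ne\emptyset$, and let $y$ be a grid minimizer. Then $\operatorname{dist}(y,F)\le\varepsilon$ in each of the following cases:*

i) *(H1) holds and $\delta\le\omega(\varepsilon/2)/\kappa$;*

ii) *(H2) holds and $\delta\le\tau_n$.*

*Proof.* Let $z$ be the minimizer of $f$ on $Q$ nearest to $y$. Then $z\in F$. Put $u=z-y$, suppose that $\|u\|>\varepsilon$, and write $u=\sum\alpha_lg_l$ as in Proposition 1. For a set $J$ of indices, to be chosen below, put

$$s=\sum_{l\in J}\delta\Big\lfloor\frac{\alpha_l}{2\delta}\Big\rfloor g_l,\qquad t=u-s,\qquad h=\frac u2-s. \tag{15}$$

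Then $s\in\Lambda$ and $s,t\in\mathcal K(u)$. In particular $y+s$ and $y+t$ lie coordinatewise between $y$ and $z$, and hence in $Q$.

It is enough to choose $J$ so that $\|h\|<\varepsilon/2$ and (7) holds for each $\operatorname{dist}(\cdot,C_i)^2$. Indeed, summing with the weights $\lambda_i$ then gives

$$f(y+s)+f(y+t)\le f(y)+f(z).$$

By (11) we have $f(y+s)\ge f(y)$, so $y+t$ minimizes $f$ on $Q$. But $\|t\|\le\|u\|/2+\|h\|<\|u\|$, which contradicts the choice of $z$.

i) Let $J$ contain all indices. Then $h$ is a combination of the $g_l$ with coefficients in $[0,\delta]$, so

$$\|h\|\le\kappa\delta/2\le\eta:=\omega(\varepsilon/2)/2<\varepsilon/2.$$

For slabs apply Proposition 2. For uniformly convex sets apply Proposition 3, noting that $\omega(\|u\|/2)\ge2\eta$.

ii) Since $\varepsilon<\|u\|\le(\kappa/2)\max_l\alpha_l$, the largest $\alpha_l$ exceeds $\tau_0$. There are at most $n-1$ other coefficients. So for some $j$ with $0\le j<n$, the interval $[\tau_{j+1},\tau_j)$ contains no $\alpha_l$. Take $J=\{l:\alpha_l\ge\tau_j\}$. The coefficients of $h$ lie in $[0,\tau_{j+1}]$, so

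$$\|h\|\le\eta:=\kappa\tau_{j+1}/2=\omega(\tau_j/\kappa)/2<\varepsilon/2.$$

It remains to check (8). If $\Pi s\ne0$, there are $l\in J$ and $a\in\mathcal A$ in the range of $\Pi$ with $\langle a,g_l\rangle\ne0$. This number is an integer, and the terms of $\langle a,u\rangle=\sum\alpha_l\langle a,g_l\rangle$ do not cancel. Hence $|\langle a,u\rangle|\ge\tau_j$. As $\|a\|\le\kappa/2$, we get $\|\Pi u\|\ge2\tau_j/\kappa$, and so $\omega(\|\Pi u\|/2)\ge2\eta$. Proposition 3 therefore applies to every $C_i$. □

Theorem 1 and Lemma 2 together give the main result.

**Theorem 2.** *Let $F\cap Q\ne\emptyset$ and $0<\varepsilon\le R$. For any number of sets and any weights, whether or not the problem is consistent, the algorithm returns a point within distance $\varepsilon$ of $F$:*

i) *under (H1), with $\delta=\omega(\varepsilon/2)/\kappa$, after at most $2.2\,n\ln\big(18n^{5/2}\Delta R/\omega(\varepsilon/2)\big)$ sweeps;*

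ii) *under (H2), with $\delta=\tau_n$, after at most $2.2\,n\ln(9nR/\tau_n)$ sweeps.*

Substituting the modulus $\omega(\tau)=\tau/2$ or the modulus (6) makes these bounds explicit.

**Corollary 1.** *Let $F\cap Q\ne\emptyset$ and $0<\varepsilon\le R$. The following numbers of sweeps suffice.*

i) *If all the sets are slabs: $2.2\,n\ln(72n^{5/2}\Delta R/\varepsilon)$.*

ii) *If each set is a slab or an intersection of balls of radius at most $\rho$: the number in* i) *plus $2.2\,n\ln(1+8\rho/\varepsilon)$.*

iii) *If each set is a polyhedron defined by normals from $\mathcal A$: $2.2\,n\ln(9n\kappa R/\varepsilon)+2.2\,n^2\ln(2\kappa^2)$.*

Knowledge of $R$, $\Delta$ and $\omega$ can be dispensed with. Run the algorithm from $x^0$ successively for $j=0,1,\dots$, with

$$R=R_j=(3n)^{2^j},\qquad\delta=1/R_j. \tag{16}$$

Let $y^k$ be the output of the last run completed within the first $k$ sweeps.

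**Corollary 2.** *Assume (H2) and $F\ne\emptyset$. Then $\operatorname{dist}(y^k,F)\to0$ for every $x^0$. If all the sets are slabs and $k\ge36n\ln\max\{3n,\operatorname{dist}(x^0,F)\}$, then*

$$\operatorname{dist}(y^k,F)\le4\kappa\,e^{-k/(36n)}. \tag{17}$$

*If intersections of balls of radius at most $\rho$ are also allowed, (17) holds with $(32\rho\kappa)^{1/2}e^{-k/(72n)}$ added to the right side.*

*Proof.* Since $9n\le R_j^2$, run $j$ takes at most $8.8\,n\ln R_j$ sweeps. So runs $0,\dots,j$ take at most $17.6\,n\ln R_j$ in all. For $k$ as stated, run 0 is complete. If run $j$ is the last complete one, then $k\le17.6\,n\ln R_{j+1}\le36n\ln R_j$. Its cube therefore meets $F$, and its mesh satisfies $\delta\le e^{-k/(36n)}$.

Lemma 2 ii) gives the convergence. Lemma 2 i) gives the two estimates, with $\varepsilon=4\kappa\delta$ and $\varepsilon=\max\{4\kappa\delta,(32\rho\kappa\delta)^{1/2}\}$ respectively. □

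Centroids and the spaces $V(K)$ are expensive to compute. They can be avoided at the cost of more sweeps.

**Theorem 3.** *Let $f$ be convex and let $\delta=2^{-b}R$, with $b$ a positive integer. A grid minimizer can be found deterministically with a number of sweeps, arithmetic operations and comparisons polynomial in $n$ and $b$. In coordinates where $Q=[-1,1]^n$, all sweeps are made at rational points of polynomial length.*

*Proof.* We use two known algorithms.

(a) The central-cut ellipsoid method [8, Theorem 3.2.1]. Let $S\subset\mathbb R^d$, $d\le n$, be closed, convex and contained in the ball of radius $n$ about 0. The method submits rational points $\xi$ and tolerances $\theta>0$. Suppose that each is answered by a rational $c$ with $\|c\|_\infty=1$ and $\langle c,\xi'-\xi\rangle\le\theta$ for all $\xi'\in S$. Then, in time polynomial in $n$ and the length of a given rational $\nu>0$, the method returns a rational ellipsoid $\{\xi:(\xi-\xi_0)^TD^{-1}(\xi-\xi_0)\le1\}$ that contains $S$ and has volume at most $\nu$.

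(b) Basis reduction [14], in the form of [22, Theorem 6.4]. Given a rational positive definite matrix $D$ of order $d$, it finds in polynomial time a nonzero $v\in\mathbb Z^d$ with $(v^TDv)^{1/2}\le2^{(d-1)/4}(\det D)^{1/(2d)}$.

Take $Q=[-1,1]^n$. We keep an affine subspace $E$ of dimension $d$ and a record $y\in E\cap Q$ such that (12) holds for $K=E\cap Q$. The points $x(\xi)$ of $E$ are parametrized by $d$ of their coordinates, which form the vector $\xi$. We start with $E=\mathbb R^n$ and a sweep at $y=0$.

Run (a) with $\nu=(2^{-d-1}\delta/d)^d$. If $x(\xi)\notin Q$, cut with a violated inequality of $Q$, which is not constant on $E$ because $E$ meets $Q$. Otherwise make a sweep at $x(\xi)$, update $y$ as in Step 2, and cut with the restriction of $\gamma$ to $E$. If this restriction vanishes, then $y$ minimizes $f$ on $K$ and we stop. Each cut is expressed in the coordinates $\xi$, normalized, and rounded by bisection to the precision required in (a).

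All these answers are valid for $S=\{\xi:x(\xi)\in L(y)\}$, where $y$ is the record at the end of the run. The unit ball has volume at least $d^{-d}$, so $(\det D)^{1/(2d)}\le2^{-d-1}\delta$. Thus (b) yields $v$ with $2(v^TDv)^{1/2}<\delta$.

If two points $x(\xi),x(\xi')$ of $L(y)$ differ by an element of $\Lambda$, then $\langle v,\xi'-\xi\rangle$ belongs to $\delta\mathbb Z$ and has absolute value less than $\delta$. So it is zero. Hence (12) is preserved when we add to $E$ the equation

$$\langle v,\xi\rangle=\langle v,\xi(y)\rangle, \tag{18}$$

where $\xi(y)$ denotes the free coordinates of $y$. We solve (18) for one free coordinate and repeat. After at most $n$ runs, $y$ minimizes $f$ on $K$, and (12) gives (11).

The lengths of the submitted points and of $v$ are bounded by a polynomial in $n$ and $b$ that does not depend on earlier runs. The sets of free coordinates are nested, so each entry of $\xi(y)$ is zero or an entry of a submitted point. All equations (18), and with them all points $x(\xi)$, therefore have polynomial length. □

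Lemma 2 allows any smaller mesh. So in each case of Corollary 1, the sweeps and the work between them can both be made polynomial in the count stated there.

## 5. Lower Bounds

In this section an algorithm is any deterministic rule that chooses each sweep point, and finally its output, from the previous answers. We use nested boxes, as in the classical argument of [18]. There is an additional difficulty: every violated constraint contributes to every answer, so a constraint added late would alter answers already given. We show that these alterations can be cancelled exactly.

Call a half-space $\langle a,x\rangle\le b$ *admissible* if $a$ is a nonzero integer vector with $\|a\|_\infty\le U$, where $U$ is a positive integer. For $x\in\mathbb R^d$ put $r=\langle a,x\rangle-b$, and define

$$j(a,b;x)=\begin{cases}\|a\|^{-2}\,(r^2,\ ra,\ aa^T)&\text{if }r>0,\\0&\text{otherwise.}\end{cases} \tag{19}$$

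The values lie in the space $\mathcal J$ of triples formed by a scalar, a vector and a symmetric matrix. For a system of half-spaces, the weighted sum of (19) is

$$(f(x),\ x-Px,\ G(x)). \tag{20}$$

Here $2G(x)$ is the Hessian of the quadratic piece of $f$ given by the constraints violated at $x$, and the trace of $G(x)$ is their total weight.

For a finite set $X$ and a compact box $B$ in $\mathbb R^d$, let $\Gamma(X,B)\subset\mathbb R\times\mathcal J^X$ be the set of finite nonnegative combinations of the vectors

$$\big(1,\ (j(a,b;x))_{x\in X}\big), \tag{21}$$

where $(a,b)$ runs over the admissible half-spaces containing $B$. The first coordinate records the total weight.

**Lemma 3.** *Let $|X|\le k$. Suppose that for each $x\in X$ there is a product of $d$ sets of $k+2$ integers, all of whose elements $a$ are admissible normals with $\langle a,x\rangle>\max_{u\in B}\langle a,u\rangle$. Then $\Gamma(X,B)$ has nonempty interior.*

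*Proof.* Let a linear functional, with coefficients $\beta$ and $(\alpha_x,v_x,S_x)\in\mathcal J$ for $x\in X$, vanish on all the vectors (21). We must show that it is zero. Taking $b$ large gives $\beta=0$.

Fix $x\in X$ and consider the nonzero polynomial

$$\chi(a)=\prod_{x'\in X\setminus\{x\}}\langle a,x-x'\rangle.$$

Take $a$ in the product set attached to $x$, with $\chi(a)\ne0$. For $b$ near $b_0=\langle a,x\rangle$, the half-space $(a,b)$ contains $B$, and the points other than $x$ contribute a polynomial in $b$ to the functional. For $b>b_0$ the point $x$ contributes nothing, so this polynomial is zero. For $b$ slightly below $b_0$ we are left with

$$\alpha_x(b_0-b)^2+\langle v_x,a\rangle(b_0-b)+a^TS_xa=0.$$

All three coefficients must vanish. Consequently the polynomials $\alpha_x\chi(a)$, $\langle v_x,a\rangle\chi(a)$ and $(a^TS_xa)\chi(a)$ vanish on the whole product set. Their degrees are at most $k+1$, so they are identically zero. Hence $\alpha_x$, $v_x$ and $S_x$ are zero. □

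**Lemma 4.** *Let $q\ge1$, $0<\sigma\le1$, $k\le q\lfloor\log_4(1/\sigma)\rfloor$ and $U>(2q+1)(k+1)$. One can answer $k$ successive requests for (20), at points of $\mathbb R^{q+1}$, so that afterwards some $c\in[-1,1]^q$ has the following property. For every $\xi\in[-\sigma,\sigma]$, the answers are those of a finite system of admissible half-spaces, with positive weights of sum $1/2$, whose intersection is $\{(c,\xi)\}$.*

*Proof.* We keep a box $B$, the set $X$ of points requested so far, and an interior point $\zeta$ of $\Gamma(X,B)$. The coordinates of $\zeta$ are $1/2$ and the answers given. Initially $B=[-1,1]^q\times[-\sigma,\sigma]$, $X=\emptyset$ and $\zeta=1/2$.

When $x$ is requested, choose a longest side among the first $q$ sides of $B$. Say it is side $i$, of length $\ell$. The bound on $k$ ensures that $\ell\ge2\sigma$, so no side is longer than $\ell$. Replace side $i$ by one of its two end quarters, chosen at distance at least $\ell/4$ from $x_i$. Call the new box $B'$.

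Let $\varsigma_l=1$ if $x_l$ is at least the midpoint of side $l$ of $B'$, and let $\varsigma_l=-1$ otherwise. Then for $u\in B'$,

$$\varsigma_i(x_i-u_i)\ge\ell/4,\qquad\varsigma_l(x_l-u_l)\ge-\ell/2\quad(l\ne i).$$

Consider the integer vectors $a$ with $U-k-1\le\varsigma_ia_i\le U$ and $0\le\varsigma_la_l\le k+1$ for $l\ne i$. They are admissible, and they satisfy

$$\langle a,x-u\rangle\ge\frac\ell4\big(U-(2q+1)(k+1)\big)>0\qquad(u\in B').$$

The product sets found for earlier points remain valid, since $B'\subset B$. By Lemma 3, $\Gamma(X',B')$ has nonempty interior, where $X'=X\cup\{x\}$.

Restriction to the old coordinates maps $\Gamma(X',B')$ onto $\Gamma(X,B')$. The latter contains $\Gamma(X,B)$, so it has $\zeta$ in its interior. A linear map sends the relative interior of a convex set onto the relative interior of its image [20, Theorem 6.6]. Hence $\zeta$ is the restriction of an interior point $\zeta'$ of $\Gamma(X',B')$. We answer with the component of $\zeta'$ at $x$, and continue with $B'$, $X'$ and $\zeta'$.

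At the end, let $(c,0)$ be the center of $B$, and let $z=(c,\xi)\in B$. Let $\zeta_z$ be the sum of the vectors (21) formed from the $2(q+1)$ half-spaces $\pm(x_l-z_l)\le0$. Since $\zeta$ is interior, $\zeta-\theta\zeta_z\in\Gamma(X,B)$ for some $\theta>0$. Take a system representing this vector, and add those half-spaces with weight $\theta$ each. The resulting system has total weight $1/2$, reproduces all the answers, and has intersection $\{z\}$. □

We shall combine this hidden system, acting on the first $q+1$ coordinates of $\mathbb R^n$, with fixed sets of total weight $1/2$. The quantities $f(x)$, $x-Px$ and the violated weight are additive over the two parts. We list every set twice, with half its weight, so that the number of violated sets is never one. The answers of Lemma 4 then determine $f(x)$, $Px$ and $\bar Px$ for the combined system.

Let $N(n,U,\varepsilon)$ be the least number of sweeps with which some algorithm finds a point within $\varepsilon$ of $F$, for every weighted system of admissible half-spaces such that $F$ meets $[-1,1]^n$.

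**Theorem 4.** *Let $n\ge3$, $U\ge3n$ and $0<\varepsilon\le1/2$. Put $q=\lfloor n/2\rfloor$ and $p=n-q-1$. Then*

$$N(n,U,\varepsilon)>\min\Big\{\Big\lfloor\frac U{3n}\Big\rfloor,\ q\Big\lfloor\log_4\frac{U^p}{2\varepsilon}\Big\rfloor\Big\}. \tag{22}$$

*This remains true if only consistent systems with a unique solution are considered, and if each sweep also returns $Px$ and $G(x)$.*

*Proof.* Let $k\ge1$ be the right side of (22), and let $\sigma=2\varepsilon U^{-p}$. Since $(2q+1)(k+1)\le(n+1)(k+1)<3nk\le U$, Lemma 4 applies. As fixed sets take the $2p$ half-spaces that express

$$x_{l+1}=Ux_l\qquad(q+1\le l<n).$$

The choices $\xi=\sigma$ and $\xi=-\sigma$ give two systems with the same answers to the $k$ sweeps. Each has a unique solution, which lies in $[-1,1]^n$. The last coordinates of these solutions are $2\varepsilon$ and $-2\varepsilon$, so no output is within $\varepsilon$ of both. □

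**Corollary 3.** *For $n\ge3$, $0<\varepsilon\le1/2$ and $U\ge\max\{n^4,n^2\ln(1/\varepsilon)\}$,*

$$N(n,U,\varepsilon)=\Theta\big(n^2\log U+n\log(1/\varepsilon)\big),$$

*with absolute constants.*

*Proof.* The upper bound is Corollary 1 i), with $\Delta=(\sqrt n\,U)^n$. For the lower bound, $q\ge n/3$ and $p\ge n/4$, so the second term in (22) has the required order. The first has at least that order, because $U/n\ge n\ln(1/\varepsilon)$ and $U/n\ge n^2U^{1/4}\ge\frac14n^2\ln U$. □

Letting $U\to\infty$ in (22) shows that no finite number of sweeps serves for all systems of half-spaces, even in $\mathbb R^3$.

For the modulus (6), the bound of Theorem 2 ii) grows exponentially with $n$. The familiar device of repeated squaring shows that the difference between (H1) and (H2) is real.

**Theorem 5.** *Let $n=2p+1\ge3$. There is a set $\mathcal A$ with $\Delta\le2^{n+4}$ such that no deterministic algorithm using at most $2^{p-1}$ sweeps finds a point within $1/5$ of $F$ for all systems that satisfy (H2) with modulus $\omega_1$ and have a common point in $[-1,1]^n$.*

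*Proof.* Apply Lemma 4 with $q=1$, $k=2^{p-1}$, $\sigma=4^{-k}$ and $U=3k+4$. Let $\mathcal A$ consist of the coordinate vectors and the admissible normals supported on the first two coordinates. Its subdeterminants are at most $2U^2\le2^{n+4}$.

Put $u_0=x_2$, $v_0=\sigma-x_2$, $u_p=x_n$ and $v_p=\frac12-x_n$. Denote the coordinates $x_3,\dots,x_{n-1}$ by $u_1,\dots,u_{p-1},v_1,\dots,v_{p-1}$. The fixed sets are the cylinders over unit discs

$$(u_{l-1}-1)^2+u_l^2\le1,\qquad(v_{l-1}-1)^2+v_l^2\le1\qquad(1\le l\le p).$$

If $\xi=0$, every common point has all $u_l=0$, and hence $x_n=0$. Such a point exists in the cube: take $v_l=2^{-2^{p-l}}$, and note that $(v^2-1)^2+v^2\le1$ for $0\le v\le1$. If $\xi=\sigma$, the roles of $u$ and $v$ are interchanged, and every common point has $x_n=1/2$. The two systems give the same answers, and no point is within $1/5$ of both solution sets. □

## 6. Applications

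The application proposed in [12, Sect. 5] is a system of interval inequalities $b^1\le Ax\le b^2$, divided into blocks of mutually orthogonal rows, with one set $C_i$ for each block. By orthogonality, the squared distance to such a set is the sum of the squared distances to its slabs. This case is contained in the next statement, which also allows penalties other than the square.

**Proposition 5.** *Let $0<\varepsilon\le R$, and let $f$ be a finite sum of functions of the following kinds:*

i) *linear functions, and functions $\phi(\langle a,x\rangle)$ with $a\in\mathcal A$ and $\phi:\mathbb R\to\mathbb R$ convex;*

ii) *functions $\ln\sum_j\exp(\langle w_j,x\rangle+\beta_j)$ and $\max_j(\langle w_j,x\rangle+\beta_j)$, with finitely many $j$, real $\beta_j$, and all nonzero differences $w_j-w_l$ in $\mathcal A$.*

*With $\delta=\varepsilon/(4\kappa)$, the algorithm returns a point within $\varepsilon$ of a minimizer of $f$ on $Q$. It uses at most $2.2\,n\ln(72n^{5/2}\Delta R/\varepsilon)$ evaluations of $f$ and of a subgradient.*

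*Proof.* By Theorem 1 and the proof of Lemma 2 i) with $\omega(\tau)=\tau/2$, it suffices to check (7) for each summand and for $s,t\in\mathcal K(u)$. Linear functions give equality, and Proposition 2 covers the rest of i).

The logarithmic function in ii) has Hessian

$$\tfrac12\sum_{j,l}\pi_j\pi_l\,(w_j-w_l)(w_j-w_l)^T,$$

where the $\pi_j>0$ are the normalized exponentials. The right side of (7) minus the left side equals

$$\int_0^1\!\!\int_0^1s^T\,\nabla^2\varphi(y+\alpha s+\alpha't)\,t\;d\alpha\,d\alpha',$$

and this is nonnegative because $\langle a,s\rangle\langle a,t\rangle\ge0$ for $a\in\mathcal A$. The same computation applies to $\theta^{-1}\ln\sum_j\exp\big(\theta(\langle w_j,x\rangle+\beta_j)\big)$ for $\theta>0$. Letting $\theta\to\infty$ gives the maximum. □

Thus an inconsistent system with integer coefficients may be fitted with any finite convex penalties, different for each row, and the bound stays the same. No growth condition at the minimum is needed. Part ii) includes the dual functions of maximum entropy problems on finite sets of integer points. There the number of terms may be exponential in $n$, so that access through sums is the natural model.

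## 7. Final Remarks

Step 1 is responsible for the independence of the weights. Without it, take the lines $C_1=\{x_2=1/3\}$ and $C_2=\{x_1=1\}$, with $Q=[-1,1]^2$. As $\lambda_2\to0$, any fixed number of centroids tend to the points produced by bisection on the axis $x_1=0$, whereas the solution is $(1,1/3)$. With Step 1, the algorithm fixes a direction in which $K$ has become thin. From then on it uses only the remaining components of $\bar Px-x$, however small they are.

For arbitrary convex sets the usual guarantee on values survives. If $z\in F\cap Q$, then $f(u)\le\sum\lambda_i\|P_iz-u\|^2=f(z)+\|u-z\|^2$ for every $u$. The grid $y+\Lambda$ has a point in $Q$ within $\sqrt n\,\delta$ of $z$, so the output satisfies $f(y)\le f(z)+n\delta^2$.

Our results concern complexity. They assume exact sweeps, which matters when the weights are very unequal, and even the version in Theorem 3 stores matrices of order $n$. We do not propose either version as a practical replacement for (2) when $n$ is very large.

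Three questions remain open. We do not know whether the optimal count can be reached from $\bar Px$ alone, without comparing values of $f$. We have not extended the lower bounds to randomized algorithms. Finally, Corollary 3 leaves the optimal count undetermined for small coefficients, for example $U=1$.
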